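\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Repeats are free: A short proof that gradient descent\\
solves repetitive associative recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory of fixed size must store many key-value pairs in one matrix, where
writes to overlapping keys disturb each other. In their paper on Cartridges,
Eyuboglu et al.\ state that gradient descent nevertheless recalls $m$ pairs
exactly, however often and in whatever order they are repeated, if the key
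overlaps are at most $1/(m^2(m-1))$ and the value overlaps are below
$(m-1)/(m+1)$. Their argument follows $m^2$ coefficients of the state through
an induction. We prove the theorem, with the same constants, by following one
number: the total recall error. A repeated pair cannot increase it, and a new
pair increases it by at most $1/m^2$. The only tool is the triangle
inequality. The same estimate shows that key overlaps up to
$(1-o(1))m^{-3/2}$ can be tolerated, and an example shows that this is
asymptotically optimal.
\end{abstract}

\section{Introduction}

Language models are cheaper to serve when a long context is replaced by a
state of fixed size. Eyuboglu et al.~\cite{cartridges} build such states,
called Cartridges, by gradient descent. To explain why this works, they study
multi-query associative recall (MQAR) on streams that repeat $m$ key-value
pairs. When the keys overlap even slightly, linear attention lets a frequent
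pair drown out a rare one. Their main theorem
\cite[Appendix~E, Theorem~4]{cartridges} says that gradient descent recalls
every pair at every stream length.

The difficulty is that a key may be written once and then disturbed by an
unlimited number of later writes. The argument in~\cite{cartridges} expands
the state in the $m^2$ outer products of keys and values, derives a recurrence
for the coefficients, bounds them inductively by a geometric series, and
converts these bounds into decoding scores.

We work directly with the answers that the memory gives. The proof has two
steps:
\begin{enumerate}[leftmargin=*]
\item \textbf{Total error.} Compare the readout of each key with the answer
that is correct \emph{at that moment}, which is zero if the key has not yet
appeared. A write removes the error of one key and passes only a fraction of
it to the others. The sum of the errors can therefore grow only when a pair is
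new, and it never exceeds $1/m$.
\item \textbf{Decoding.} The values are more than $2/m$ apart, so the nearest
one is correct.
\end{enumerate}

\textbf{Results.} \textbf{First}, we prove the theorem
of~\cite{cartridges} with its original constants and no auxiliary lemmas
(Theorem~\ref{thm:main}). The proof also avoids a step of the original
argument that omits some cross terms (Section~\ref{sec:compare}).
\textbf{Second}, we show that the largest tolerable key overlap is asymptotic
to $m^{-3/2}$, where the original hypothesis asks for about $m^{-3}$
(Theorem~\ref{thm:sharp}). \textbf{Third}, we show that the memory also
recognizes keys that never appeared (Corollary~\ref{cor:absent}). The last two
results are extensions, and the main proof does not use them.

\section{Preliminaries}

This section places the proof among earlier results
(Section~\ref{sec:related}) and defines the task (Section~\ref{sec:setup}) and
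the two memories (Section~\ref{sec:models}).

\subsection{Related work}\label{sec:related}

\paragraph{Associative recall and the delta rule}
MQAR was introduced by Arora et al.~\cite{zoology}. The gradient update below
is the delta rule of Widrow and Hoff~\cite{widrow}, which
\cite{schlag,yang} use in place of the additive update of linear
attention~\cite{katharopoulos}. The repetitive task, the decoder, and the
separation between the two updates are due to Eyuboglu et
al.~\cite{cartridges}. Theirs is the only earlier argument for
Theorem~\ref{thm:main} that we know of. All our comparisons refer to the June
2025 arXiv version of that paper.

\paragraph{Forgetting in linear memories}
Evron et al.~\cite{evron} bound forgetting in continual linear regression by
relating it to the Kaczmarz method~\cite{kaczmarz}. Hu et al.~\cite{hu} show
that repeated writes erase an untouched pair when the rewritten keys span the
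key space. Sab\u{a}u~\cite{sabau} bounds the half-life of a stored pair in
random streams and analyzes rounding to the nearest value. Our setting has a
fixed set of nearly orthogonal keys, written in an adversarial order. Our
decoding step is the usual half-minimum-distance argument of coding theory,
which also appears in~\cite{sabau}.

\paragraph{Relaxation methods}
The technique closest to ours comes from numerical linear algebra. For unit
keys, the delta rule is the Kaczmarz method, or equivalently Gauss--Seidel
relaxation on the Gram matrix of the keys. It is known that relaxing one
equation of a column diagonally dominant system cannot increase the $\ell_1$
norm of the residual; see Frommer and Szyld~\cite[Eq.~(24)]{frommer}. Our
estimate for a repeated pair is this observation with vector-valued residuals,
and we prove it where it is used. What we add is the choice of targets. With
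all $m$ targets fixed in advance, the residual starts at $m$, and an
adversarial stream need not make it small. If each target is switched on at
its first write, the residual starts at zero and stays small.

\subsection{Problem setup}\label{sec:setup}

Keys and values are rows in $\R^{1\times d}$, and $\norm{\cdot}$ is the
Euclidean norm. A superscript $(t)$ refers to step $t$.

\begin{definition}[Keys]
A set $K\subset\R^{1\times d}$ is \emph{$\eps$-JL} if it consists of unit
vectors and $|\ip{k}{k'}|\le\eps$ for all distinct $k,k'\in K$.
\end{definition}

\begin{definition}[$m$-repetitive MQAR]
Fix distinct keys $k_1,\dots,k_m\in K$ and unit vectors $v_1,\dots,v_m$ with
$|\ip{v_i}{v_j}|\le\alpha$ for $i\ne j$. A \emph{stream} is any finite
sequence of the pairs $(k_i,v_i)$, with repetition allowed. After $t$ steps,
the correct answer to a query $q\in K$ is
\[
a^{(t)}(q)=
\begin{cases}
v_i & \text{if $q=k_i$ and $(k_i,v_i)$ is among the first $t$ pairs,}\\
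0 & \text{otherwise.}
\end{cases}
\]
\end{definition}

In~\cite{cartridges}, the meaning of $\alpha$ and the normalization
$\ip{v_i}{v_i}=1$ enter during the proof, and we have moved them into the
definition. Some normalization is necessary: if $v_1=v_2/10$, the decoder
below returns $v_2$ even on the exact readout $v_1$. We take $m\ge2$, since
for $m=1$ the decoder has only one candidate.

\subsection{Model definitions}\label{sec:models}

The two memories differ only in what they write.
\begin{enumerate}[leftmargin=*]
\item \textbf{State.} A matrix $W^{(t)}\in\R^{d\times d}$, with $W^{(0)}=0$.
\item \textbf{Update rule.} If step $t$ presents $(k_\ell,v_\ell)$, then
\[
W^{(t)}=W^{(t-1)}+k_\ell^\top u^{(t)},\qquad
u^{(t)}=
\begin{cases}
v_\ell & \text{for linear attention,}\\
v_\ell-k_\ell W^{(t-1)} & \text{for gradient descent.}
\end{cases}
\]
The second choice is a gradient step of size $1$ on
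$\frac12\norm{k_\ell W-v_\ell}^2$.
\item \textbf{Query rule.} The \emph{readout} for $q$ is $qW^{(t)}$. The
\emph{decoder} returns the value $v_j$ that maximizes $\ip{v_j}{qW^{(t)}}$.
\end{enumerate}
This decoder always returns one of the values, so the guarantee
in~\cite{cartridges} concerns keys that have appeared.
Section~\ref{sec:absent} covers the remaining queries.

\section{Exact recall from the total error}

\subsection{Linear attention}

For contrast, we recall the example behind \cite[Theorem~3]{cartridges}. Take
two keys with $\ip{k_1}{k_2}=\eps>0$ and two orthonormal values. Present the
first pair once and the second pair $r$ times. Linear attention reads
$v_1+r\eps v_2$ at $k_1$, which decodes to $v_2$ as soon as $r>1/\eps$. So no
positive bound on the overlap protects it at all stream lengths.

\subsection{Gradient descent}

From here on, $W^{(t)}$ is the gradient descent state.

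\begin{theorem}[{\cite[Theorem~4]{cartridges}}]\label{thm:main}
Let $K$ be $\eps$-JL with $\eps\le\frac{1}{m^2(m-1)}$, and let
$\alpha<\frac{m-1}{m+1}$. Then gradient descent, with its $d^2$ parameters,
solves $m$-repetitive MQAR exactly: for every stream, every $t$, and every key
$k_i$ that has appeared by step $t$, the readout $k_iW^{(t)}$ decodes uniquely
to $v_i$.
\end{theorem}

\begin{proof}
\textbf{Total error.} Put $\delta=(m-1)\eps\le 1/m^2$, and define
\[
e^{(t)}(q)=\norm{qW^{(t)}-a^{(t)}(q)},\qquad
E^{(t)}=\sum_{j=1}^m e^{(t)}(k_j).
\]
Suppose step $t$ presents $(k_\ell,v_\ell)$. The update adds
$\ip{q}{k_\ell}u^{(t)}$ to the readout of each $q\in K$. The readout of
$k_\ell$ becomes $v_\ell$, so its error drops to zero. Every other key keeps
its correct answer, so its error grows by at most $\eps\norm{u^{(t)}}$. Hence
\begin{equation}\label{eq:step}
E^{(t)}-E^{(t-1)}\le\delta\norm{u^{(t)}}-e^{(t-1)}(k_\ell).
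\end{equation}
If the pair is a repeat, then $\norm{u^{(t)}}=e^{(t-1)}(k_\ell)$, and the
right side is at most $0$. If the pair is new, then
$\norm{u^{(t)}}\le\norm{v_\ell}+\norm{k_\ell W^{(t-1)}}=1+e^{(t-1)}(k_\ell)$,
and the right side is at most $\delta$. Since $E^{(0)}=0$ and at most $m$
steps present a new pair,
\[
E^{(t)}\le m\delta\le\frac1m\qquad\text{for all }t.
\]

\textbf{Decoding.} If $k_i$ has appeared, its readout $y$ is therefore within
$1/m$ of $v_i$. For $j\ne i$,
\begin{equation}\label{eq:sep}
\norm{v_i-v_j}\ge\sqrt{2-2\alpha}>\frac{2}{\sqrt{m+1}}>\frac2m,
\end{equation}
so $y$ is strictly closer to $v_i$ than to $v_j$. Both values are unit
vectors, so this says that $\ip{v_i}{y}>\ip{v_j}{y}$.
\end{proof}

\subsection{Comparing the two arguments}\label{sec:compare}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & Eyuboglu et al.~\cite{cartridges} & This paper\\
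\midrule
Quantity followed & $m^2$ coefficients of the state & one sum of errors\\
Effect of a write & recurrence for the coefficients &
inequality~\eqref{eq:step}\\
Control over time & geometric series & at most $m$ pairs are new\\
Decoding & coefficients to readouts to scores & nearest value\\
\bottomrule
\end{tabular}
\caption{\textbf{Two routes to Theorem~\ref{thm:main}.} Measuring error at the
readouts removes the need to expand the state.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists the differences. Its last row also matters for
correctness. The original argument writes
$W=\sum_{i,j}C_{i,j}k_i^\top v_j$ and bounds the deviation $\Delta_{i,j}$ of
each coefficient from its ideal value. It then takes the readout of $k_i$ to
be $v_i+\sum_{j\ne i}\Delta_{i,j}v_j$. This leaves out $\Delta_{i,i}v_i$ and
the terms $\ip{k_i}{k_{i'}}C_{i',j}v_j$ with $i'\ne i$.

For example, if $\ip{k_1}{k_2}=\eps$, then presenting pairs $1$ and $2$ gives
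$W=k_1^\top v_1+k_2^\top(v_2-\eps v_1)$. Every $\Delta_{1,j}$ is zero, yet
$k_1W=v_1+\eps(v_2-\eps v_1)$. The coefficient approach thus needs a further
estimate, whereas $E^{(t)}$ already includes these terms.

\section{Further results}

Inequality~\eqref{eq:step} holds for every $\eps$. Summing it bounds the total
size of all writes, and hence the error of a single query. We keep the
notation $\delta=(m-1)\eps$.

\begin{lemma}\label{lem:single}
If $\delta<1$, then $e^{(t)}(q)\le m\eps/(1-\delta)$ for every $q\in K$ and
every $t$.
\end{lemma}

\begin{proof}
Let $n^{(t)}$ be $1$ if step $t$ presents a new pair and $0$ otherwise. We saw
that $\norm{u^{(t)}}\le n^{(t)}+e^{(t-1)}(k_\ell)$, so \eqref{eq:step} gives
\[
E^{(t)}-E^{(t-1)}\le n^{(t)}-(1-\delta)\norm{u^{(t)}}.
\]
Summing, and using $E^{(t)}\ge0=E^{(0)}$, we get
$\sum_{\tau\le t}\norm{u^{(\tau)}}\le m/(1-\delta)$. The error of $q$ starts
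at zero and grows by at most $\eps\norm{u^{(\tau)}}$ at step $\tau$.
\end{proof}

\subsection{Locating the overlap threshold}

\begin{theorem}\label{thm:sharp}
Let $m\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Theorem~\ref{thm:main} remains true with the hypothesis on $\eps$
weakened to $\eps\le\frac{1}{m\sqrt{m+1}+m-1}$.
\item For every $\eps>\frac{1}{(m-2)\sqrt{m-1}}$, there is an instance with
$\eps$-JL keys and $\alpha<\frac{m-1}{m+1}$ on which a key that has appeared
is decoded incorrectly.
\end{enumerate}
Both bounds are $(1+o(1))m^{-3/2}$.
\end{theorem}

\begin{proof}
(a) The hypothesis gives $\delta<1$ and $m\eps/(1-\delta)\le1/\sqrt{m+1}$. By
Lemma~\ref{lem:single} and \eqref{eq:sep}, every error is less than half the
distance between any two values, so decoding succeeds as before.

(b) For $\frac13<\alpha<\frac{m-1}{m+1}$, put
\[
s=\sqrt{\frac{1-\alpha}{2}},\qquad \eta=\frac{s}{(m-2)\sqrt\alpha}.
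\]
Then $s<\sqrt\alpha$, so $\eta<1/(m-2)$. As $\alpha$ increases to
$\frac{m-1}{m+1}$, the number $\eta$ tends to $\frac{1}{(m-2)\sqrt{m-1}}$, so
we can fix $\alpha$ with $\eta\le\eps$. Let $f_1,\dots,f_m$ be orthonormal,
and set
\begin{align*}
k_1&=\sqrt{1-(m-2)\eta^2}\,f_1+\eta\sum_{j\ge3}f_j, &
k_j&=f_j\quad(j\ge2),\\
v_1&=\sqrt{1-s^2}\,f_1-sf_2, &
v_j&=\sqrt\alpha\,f_2+\sqrt{1-\alpha}\,f_j\quad(j\ge3),\\
v_2&=\sqrt{1-s^2}\,f_1+sf_2.
\end{align*}
These are unit vectors. Distinct keys have inner product $0$ or $\eta$.
Distinct values have inner product $\alpha$ or $\pm s\sqrt\alpha$, and
$s\sqrt\alpha<\alpha$.

Present the pairs $1,\dots,m$ once each, in order. Then $u^{(1)}=v_1$, and
since $k_2,\dots,k_m$ are orthogonal, $u^{(j)}=v_j-\eta v_1$ for $j\ge3$. As
$\ip{k_1}{k_2}=0$, the final readout of $k_1$ is
$y=v_1+\eta\sum_{j\ge3}(v_j-\eta v_1)$. Thus
\[
\ip{f_2}{y}=-s+(m-2)\eta(\sqrt\alpha+\eta s)=(m-2)\eta^2s>0.
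\]
Since $v_2-v_1=2sf_2$, the decoder scores $v_2$ strictly above $v_1$.
\end{proof}

\subsection{Recognizing absent keys}\label{sec:absent}

MQAR asks for the answer $0$ when the query has not appeared. A test on the
length of the readout supplies it.

\begin{corollary}\label{cor:absent}
Under the hypotheses of Theorem~\ref{thm:main}, a key $q\in K$ has appeared by
step $t$ if and only if $\norm{qW^{(t)}}>2/3$. Decoding when this test passes,
and returning $0$ otherwise, therefore answers every query correctly.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:single} bounds every error by $\frac{m}{(m-1)(m^2-1)}$, which
is $2/3$ for $m=2$ and at most $3/16$ for $m\ge3$. This settles absent keys
for all $m$, and present keys for $m\ge3$.

Let $m=2$, so that $\delta=\eps\le1/4$. While only one pair has appeared, its
key has error $0$ and the other key has error at most $\eps$. By
\eqref{eq:step}, the first write of the other pair leaves total error at most
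$\eps(1+\eps)\le5/16$, and repeats cannot increase it. A present key thus has
a readout of length at least $11/16>2/3$.
\end{proof}

\section{Discussion and conclusion}

The separation between the two memories has a short explanation. Linear
attention adds interference at every occurrence of a pair, while gradient
descent can increase the total error only at the first.

The result has the same scope as the model in~\cite{cartridges}. It concerns a
linear memory in which each key keeps one value, and it makes no claim about
trained softmax caches. Moreover, $(m-1)\eps<1$ makes the Gram matrix of the
keys strictly diagonally dominant, which forces $m\le d$. (In particular, the
decoder's list of values also fits in $O(d^2)$ parameters.) Finally,
Theorem~\ref{thm:sharp} is sharp for the full range
$\alpha<\frac{m-1}{m+1}$. We have not determined the threshold for better
separated values, such as one-hot vectors.

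\begin{thebibliography}{99}

\bibitem{zoology}
S.~Arora, S.~Eyuboglu, A.~Timalsina, I.~Johnson, M.~Poli, J.~Zou, A.~Rudra,
and C.~R\'e.
Zoology: Measuring and improving recall in efficient language models.
In \emph{ICLR}, 2024.

\bibitem{evron}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry.
How catastrophic can catastrophic forgetting be in linear regression?
In \emph{COLT}, 2022. arXiv:2205.09588.

\bibitem{cartridges}
S.~Eyuboglu, R.~Ehrlich, S.~Arora, N.~Guha, D.~Zinsley, E.~Liu, W.~Tennien,
A.~Rudra, J.~Zou, A.~Mirhoseini, and C.~R\'e.
Cartridges: Lightweight and general-purpose long context representations via
self-study.
arXiv:2506.06266, June 2025. Conference version in \emph{ICLR}, 2026.

\bibitem{frommer}
A.~Frommer and D.~B. Szyld.
On the convergence of randomized and greedy relaxation schemes for solving
nonsingular linear systems of equations.
arXiv:2209.03757, 2022.

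\bibitem{hu}
Z.~Hu, Y.~Xu, S.~Li, Z.~Li, and W.~Wang.
Why edits erase untouched facts: Capacity separation in delta-rule memory.
arXiv:2612.13272, 2026.

\bibitem{kaczmarz}
S.~Kaczmarz.
Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen.
\emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{katharopoulos}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret.
Transformers are RNNs: Fast autoregressive transformers with linear attention.
In \emph{ICML}, 2020.

\bibitem{sabau}
\c{S}.~Sab\u{a}u.
How long can a delta-rule memory keep a changing fact?
arXiv:2612.43991.

\bibitem{schlag}
I.~Schlag, K.~Irie, and J.~Schmidhuber.
Linear transformers are secretly fast weight programmers.
In \emph{ICML}, 2021.

\bibitem{widrow}
B.~Widrow and M.~E. Hoff.
Adaptive switching circuits.
In \emph{IRE WESCON Convention Record}, part~4, pages 96--104, 1960.

\bibitem{yang}
S.~Yang, B.~Wang, Y.~Zhang, Y.~Shen, and Y.~Kim.
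Parallelizing linear transformers with the delta rule over sequence length.
In \emph{NeurIPS}, 2024.

\end{thebibliography}
\end{document}
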